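# GLOBAL CONVERGENCE OF NEWTON'S METHOD FOR REAL POLYNOMIAL SYSTEMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton method for real polynomial systems with rational coefficients and a known simple zero. No algorithm decides whether the convergence ball is the whole space. The problem is $\Pi^0_2$-complete, already in one sufficiently large dimension and bounded degree, and for systems with an everywhere defined rational inverse. It stays undecidable when failure is promised to occur on a nonempty open set. When the degree is unrestricted, no algorithm that produces valid radii enlarges the classical Lipschitz radius by a fixed factor on all globally convergent systems. In contrast, if the Jacobian determinant is constant, global convergence in dimension $n$ is equivalent to termination within $n$ steps.

*2020 Mathematics Subject Classification:* 65H10, 65J15, 03D35, 37N30.

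*Key words and phrases:* Newton's method, convergence ball, global convergence, majorant condition, undecidability.

## 1. Introduction

Let $F$ be a continuously Fréchet-differentiable operator between Banach spaces, and let $x^\star$ solve

$$F(x)=0, \tag{1.1}$$

with $F'(x^\star)$ invertible. Newton's method

$$x_{k+1}=N_F(x_k),\qquad N_F(x)=x-F'(x)^{-1}F(x), \tag{1.2}$$

converges to $x^\star$ from all nearby points. The *basin* $B(F)$ is the set of $x_0$ for which (1.2) is well defined and tends to $x^\star$. Let $r(F)\in(0,\infty]$ be the radius of the largest open ball $U(x^\star,r)$ in $B(F)$. We call $F$ *globally convergent* if $r(F)=\infty$.

A Lipschitz constant $L$ for $F'(x^\star)^{-1}F'$, valid on a large enough ball, gives $r(F)\ge 2/(3L)$ [12], [17]. Ferreira [8] replaced $L$ by a convex majorant. Argyros and Ren [2] use a second majorant centered at $x^\star$, which in the Lipschitz case gives $2/(2L_0+L)$ with $L_0\le L$.

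Such bounds can be sharp for the worst operator in a class and still be far from the truth for a given one. For $e^x-1$, Example 3.5 of [2] obtains the radius $0.3249\ldots$, whereas on the real line $r(F)=\infty$. Sufficient conditions for global convergence are known [11, §13.3]. We ask whether further refinement of the hypotheses could detect it whenever it occurs.

We consider operators given by finite data. A *system* is a polynomial map $F:\mathbb R^n\to\mathbb R^n$ with rational coefficients, $F(0)=0$ and $F'(0)=I$. We take $x^\star=0$, the Euclidean norm and exact arithmetic. We prove the following.

- **(a)** In a fixed, sufficiently large dimension and bounded degree, global convergence is $\Pi^0_2$-complete. Convergence from almost every point is also undecidable (Corollary 3.1).
- **(b)** As the dimension varies, the sections of basins by coordinate subspaces are exactly the effectively open sets containing $0$ (Corollary 3.2).
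- **(c)** Fix a rational $\theta\in(0,1)$. Consider systems of unrestricted degree, in a suitable dimension depending on $\theta$, for which the Lipschitz theorem guarantees radius $1$. No algorithm distinguishes global convergence from failure on all but a fraction $\theta$ of $U(0,1+\theta)$ (Corollary 3.3).
- **(d)** A system with constant Jacobian determinant is globally convergent if and only if $N_F^n\equiv0$. Hence convergence from all *complex* starting points is decidable (Proposition 2.7).

Blum, Cucker, Shub and Smale [4] showed that the set of good starting points for Newton's method can be undecidable in their real-number model. That result concerns membership of an arbitrary point, rather than a property of finite input data. Graça and Zhong [9] constructed an analytic dynamical system with a noncomputable basin.

The results closest to (a) are the undecidability of global stability for saturated linear maps [3] and for homogeneous polynomial vector fields [14]. They do not apply to (1.2). In fact our systems are diffeomorphisms, so their continuous Newton flow always converges globally.

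The proof has two parts. First we build a rational map that searches for solutions of a Diophantine equation while correcting its own errors. The detection of integers by trigonometric functions along a dense curve goes back to Richardson [13]. Then we realize this map inside a Newton iteration, exactly and from *every* starting point.

## 2. Global convergence of Newton's method

Fix $p\ge1$. A subset of $\mathbb R^p$ is *effectively open* if it is the union of a computably enumerable (c.e.) family of open balls with rational centers and radii. Let $(W_e)_{e\in\mathbb N}$ be a standard enumeration of the c.e. subsets of $\mathbb Z^p\times\mathbb Z_{>0}^2$, with $(0,1,1)$ added to each. Put

$$\Omega_e=\bigcup_{(a,b,c)\in W_e}U(a/b,\,c/b).$$

These are all the effectively open sets containing $U(0,1)$.

A function on a Euclidean space is *regular* if it is a quotient of polynomials with rational coefficients whose denominator has no real zero. A map is regular if its components are.

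**Theorem 2.1.** *For every $p\ge1$ there are $n>p$ and a polynomial map $(e,x)\mapsto F_e(x)$ from $\mathbb R\times\mathbb R^n$ to $\mathbb R^n$, with rational coefficients, such that the following holds for every $e\in\mathbb N$. The map $F_e$ is a system, $\det F_e'\ge1$ on $\mathbb R^n$, and $F_e$ has a regular inverse. Moreover, for $t\in\mathbb R^p$:*

1. *If $t\in\Omega_e$, then $(t,0)\in B(F_e)$. Otherwise the Newton sequence from $(t,0)$ satisfies $|x_k|>2$ for all $k\ge1$.*
2. *If $\Omega_e=\mathbb R^p$, then $B(F_e)=\mathbb R^n$.*
3. *If $t\notin\overline{\Omega_e}$, then some neighborhood of $(t,0)$ in $\mathbb R^n$ is disjoint from $B(F_e)$.*

Five lemmas precede the proof. Regular functions are closed under sums, products, composition, and reciprocals of nonvanishing functions. They have polynomial growth, as do all continuous semialgebraic functions on a Euclidean space [5, Proposition 2.6.2].

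Apply this growth bound to $1/Q^2$, where $Q$ is a denominator. It gives $jQ^2(1+|x|^2)^j\ge20$ for a large integer $j$. Thus every regular map can be written with a common denominator that is at least $20$ everywhere.

**Lemma 2.2.** *There are $\nu\ge3$ and a polynomial $D(e,\xi,y)\ge0$ on $\mathbb R\times\mathbb R^p\times\mathbb R^\nu$, with integer coefficients, with the following property. Let $\mathcal Z=(2\pi\mathbb Z)^{\nu-2}\times\mathbb R^2$. If $\xi\in\Omega_e$, then $D(e,\xi,\cdot)$ has a zero in $\mathcal Z$. If $\xi\notin\Omega_e$, then $D(e,\xi,\cdot)\ge1$ on $\mathcal Z$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [10], every c.e. set of integer vectors is a projection of the set of integer zeros of an integer polynomial. So there is an integer polynomial $H(e,Y)$, with $Y=(a,b,c,Y')$, such that $(a,b,c)\in W_e$ exactly when $H(e,Y)=0$ for some integer vector $Y'$.

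Let $d=\deg H$, write $y=(Y,y_{\nu-2},y_{\nu-1},y_\nu)$, and set

$$
\begin{aligned}
D={}&\bigl(y_{\nu-2}^{\,d}H(e,Y/y_{\nu-2})\bigr)^2+\bigl((y_{\nu-2}-6)^2+y_{\nu-1}^2-1\bigr)^2\\
&+\bigl(y_\nu^2(c^2-|b\xi-a|^2)-1\bigr)^2 .
\end{aligned}
$$

If $\xi\in\Omega_e$, let $Y$ be $2\pi$ times an integer zero of $H(e,\cdot)$ whose ball contains $\xi$, and let $y_{\nu-2}=2\pi$. The first square vanishes, and $y_{\nu-1},y_\nu$ can be chosen to make the other two vanish.

Now let $\xi\notin\Omega_e$ and $y\in\mathcal Z$. If $y_{\nu-2}\ne2\pi$, then $|y_{\nu-2}-6|\ge6$ and the second square exceeds $1$. If $y_{\nu-2}=2\pi$ and $H(e,Y/2\pi)\ne0$, the first square is at least $1$. In the remaining case $U(a/b,c/b)\subset\Omega_e$. Then $|b\xi-a|\ge c>0$, and the third square is at least $1$. ∎

We next define a regular map $T:w\mapsto w^+$ of

$$\mathbb R^m=\mathbb R\times\mathbb C^\nu\times\mathbb C^\nu\times\mathbb R^\nu,\qquad w=(s,z,\zeta,\rho).$$

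Put $M=2\nu+2$ and

$$\varepsilon=\frac1{1+s^2},\qquad y_j=s\operatorname{Re}z_j,\qquad C(x)=\frac{2+ix}{2-ix}=\exp\bigl(2i\arctan(x/2)\bigr).$$

For $1\le j\le\nu$ let

$$s^+=s+\varepsilon^M,\qquad z_j^+=C(\varepsilon^{M-j})\,z_j. \tag{2.1}$$

With $y_j^+=s^+\operatorname{Re}z_j^+$, $d_j=y_j^+-y_j$ and $\beta_j=\bigl(1+(y_j^+/\varepsilon^2)^M\bigr)^{-1}\in(0,1]$, let

$$
\begin{aligned}
\zeta_j^+&=(1-\beta_j)\,C(d_j)\,\zeta_j+\beta_j,\\
\rho_j^+&=(1-\beta_j)\rho_j+d_j^2+\beta_j\bigl(\varepsilon+(y_j^+)^2/\varepsilon\bigr).
\end{aligned} \tag{2.2}
$$

The variable $\zeta_j$ follows $\exp(iy_j)$ and is pulled towards $1$ whenever $y_j$ passes through $0$. The variable $\rho_j$ serves as a bound for the error $E_j=|\zeta_j-\exp(iy_j)|$. The set

$$\mathcal O=\{w:\ E_j<\rho_j\text{ and }|z_j|^2>1/2\text{ for all }j\}$$

is open. It contains the rational point $w_*$ given by $s=0$ and $z_j=\zeta_j=\rho_j=1$.

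**Lemma 2.3.** *We have $T(\mathcal O)\subset\mathcal O$. Along every orbit of $T$, the numbers $|z_j|$ are constant and $\varepsilon\to0$. If no $z_j$ is zero, then every point of $\mathbb R^\nu$ is a cluster point of $y$, and $\rho_j\to0$ and $E_j\to0$ for all $j$.*

*Proof.* The constancy of $|z_j|$ is clear. For real $x$ we have

$$|C(x)-\exp(ix)|\le\min(|x|^3/12,|x|)\le x^2,\qquad |1-\exp(ix)|\le|x|<\varepsilon+x^2/\varepsilon .$$

Hence (2.2) gives

$$E_j^+-\rho_j^+<(1-\beta_j)(E_j-\rho_j), \tag{2.3}$$

which proves $T(\mathcal O)\subset\mathcal O$.

Along an orbit, the values $s_k$ increase in steps of at most $1$, and by (2.1) they have no finite limit. Thus $\varepsilon_k\to0$ and

$$\sum_k\varepsilon_k^{M+1}=\sum_k\frac{s_{k+1}-s_k}{1+s_k^2}<\infty. \tag{2.4}$$

Assume from now on that no $z_j$ is zero.

*Cluster points.* Fix $y^*\in\mathbb R^\nu$, let $S\to\infty$, and choose angles $\vartheta_j$ with $\cos\vartheta_j=y_j^*/(S|z_j|)$. The indices with $s_k\in[S,S+1]$ form an interval $I_0$ of $(1+o(1))S^{2M}$ integers. On $I_0$ the argument of $z_j$ advances by $(1+o(1))S^{2j-2M}$ per step.

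We construct intervals $I_0\supset I_1\supset\dots\supset I_\nu$, with $\#I_j\ge S^{2M-2j-3/2}$, such that for $j\ge1$ the argument of $z_j$ is within $S^{-3/2}$ of $\vartheta_j$ modulo $2\pi$ on $I_j$. Given $I_{j-1}$, the argument of $z_j$ advances on it by at least $(1+o(1))S^{1/2}$. It therefore crosses a whole window of width $2S^{-3/2}$ centered at a point of $\vartheta_j+2\pi\mathbb Z$. The crossing takes $(2+o(1))S^{2M-2j-3/2}$ steps, and these form $I_j$.

On the nonempty interval $I_\nu$ we have $y=y^*+O(S^{-1/2})$. So $y^*$ is a cluster point.

*Errors.* Since $|s|\le\varepsilon^{-1/2}$,

$$|d_j|\le|z_j|\bigl(\varepsilon^M+|s|\varepsilon^{M-\nu}\bigr)\le2|z_j|\,\varepsilon^{(M+1)/2}.$$

The number $y_j$ changes sign infinitely often. At every sufficiently late sign change $|y_j^+|\le|d_j|\le\varepsilon^2$. Hence $\beta_j\ge1/2$ infinitely often.

The term $\beta_j(y_j^+)^2/\varepsilon$ is at most $\beta_j\varepsilon$ if $|y_j^+|\le\varepsilon$. Otherwise it is at most $\varepsilon^{2M-1}|y_j^+|^{2-M}\le\varepsilon^{M+1}$. Therefore

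$$|\rho_j^+|\le(1-\beta_j)|\rho_j|+2\beta_j\varepsilon+(4|z_j|^2+1)\varepsilon^{M+1}.$$

Fix $\gamma>0$. Once $2\varepsilon\le\gamma$, the quantity $X=\max(|\rho_j|-\gamma,0)$ satisfies

$$X^+\le(1-\beta_j)X+(4|z_j|^2+1)\varepsilon^{M+1}.$$

The added terms are summable by (2.4), and $1-\beta_j\le1/2$ infinitely often, so $X\to0$. As $\gamma$ is arbitrary, $\rho_j\to0$. By (2.3), $\max(E_j-\rho_j,0)\to0$ as well, so $E_j\to0$. ∎

**Lemma 2.4.** *There is a regular function $A(e,\xi,w)\ge0$ with the following properties. If $\xi\notin\Omega_e$, then $A(e,\xi,\cdot)\le1$ on $\mathcal O$. If $\xi\in\Omega_e$, then $A(e,\xi,\cdot)$ is unbounded along every orbit of $T$ in $\mathbb R^m$.*

*Proof.* Choose an integer polynomial $K(e,\xi,y)\ge1$ that bounds $|\nabla_yD(e,\xi,y')|$ for $|y'-y|\le1$. With $D$ and $K$ evaluated at $y=y(w)$, put

$$V=\varepsilon+\sum_{j\le\nu-2}\bigl(|\zeta_j-1|^2+\rho_j^2\bigr),$$

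$$A=\frac1{2\nu+2}\left(\sum_{j=1}^\nu\frac1{|z_j|^2+\varepsilon}+\frac1{D^2+5K^2V}\right).$$

This function is regular because $\varepsilon>0$.

Let $\xi\notin\Omega_e$ and $w\in\mathcal O$. The sum in $A$ is at most $2\nu$. Also

$$\operatorname{dist}(y_j,2\pi\mathbb Z)\le\frac\pi2|\exp(iy_j)-1|\le\frac\pi2\bigl(|\zeta_j-1|+\rho_j\bigr),$$

so $\Delta=\operatorname{dist}(y,\mathcal Z)$ satisfies $\Delta^2\le5V$. We have $D+K\Delta\ge1$: this is clear if $\Delta>1$, and otherwise follows from Lemma 2.2 and the choice of $K$. Thus $D^2+5K^2V\ge1/2$, and $A\le1$.

Let $\xi\in\Omega_e$ and take any orbit. If some $z_j$ is zero, the sum in $A$ tends to infinity. Otherwise Lemmas 2.2 and 2.3 give a subsequence along which $y$ tends to a zero of $D$ in $\mathcal Z$. Along it $D\to0$, $V\to0$ and $K$ is bounded, so $A\to\infty$. ∎

We turn to Newton's method. For $u=(\sigma,\omega)\in\mathbb R\times\mathbb R^l$ and $\bar u=(\bar\sigma,\bar\omega)$, define

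$$h(u)=(\sigma^2,\sigma^3,\sigma^5,\sigma\omega,\sigma^2\omega)\in\mathbb R^{2l+3},$$

$$R(u,\bar u)=h(u)-h(\bar u)-h'(\bar u)(u-\bar u).$$

Write points of $\mathbb R^{2l+3}$ as $q=(q_1,q_2,q_3,q',q'')$. The next lemma recovers $u$ from this Taylor remainder.

**Lemma 2.5.** *There is a map $\lambda$ with components in $\mathbb Q[q,1/q_1]$ such that $\lambda(R(u,\bar u))=u$ whenever $\sigma\ne\bar\sigma$.*

*Proof.* With $\delta=\sigma-\bar\sigma$, the components of $q=R(u,\bar u)$ are

$$q_1=\delta^2,\qquad q_2=\delta^2(3\bar\sigma+\delta),\qquad q_3=\delta^2(10\bar\sigma^3+10\bar\sigma^2\delta+5\bar\sigma\delta^2+\delta^3),$$

$$q'=\delta(\omega-\bar\omega),\qquad q''=\delta^2\omega+2\bar\sigma q'.$$

Expanding gives $27q_1^2q_3-10q_2^3-15q_1^3q_2=2\delta^9$. Division by $2q_1^4$ recovers $\delta$. Then

$$\bar\sigma=\frac{q_2/q_1-\delta}{3},\qquad\sigma=\bar\sigma+\delta,\qquad\omega=\frac{q''-2\bar\sigma q'}{q_1}.\qquad∎$$

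**Lemma 2.6.** *Let $P:\mathbb R^{l+1}\to\mathbb R^{l+1}$, $Q:\mathbb R^{l+1}\to\mathbb R$ and $\Gamma:\mathbb R^p\to\mathbb R^{l+1}$ be polynomial maps with rational coefficients. There are an integer $J\ge1$ and a system $F$ on $\mathbb R^p\times\mathbb R^{l+1}\times\mathbb R^{2l+3}$, with $\det F'\ge1$ and a regular inverse, having the following property. Every Newton sequence $x_k=(t_k,u_k,v_k)$ satisfies, for $k\ge1$,*

$$t_k=0,\qquad v_k=R(u_k,u_{k-1})-h(u_k), \tag{2.5}$$

$$u_{k+1}=\frac{\delta_k^{4J}\,Q(u_k)\,P(u_k)}{1+\delta_k^{4J}\,Q(u_k)^2},\qquad\delta_k=\sigma_k-\sigma_{k-1}. \tag{2.6}$$

*If $x_0=(t,0,0)$, then*

$$u_1=\frac{12|t|^2}{1+4|t|^2}\,\Gamma(t). \tag{2.7}$$

*If $P$ and $Q$ depend polynomially on a parameter, then so does $F$.*

*Proof.* Put $\tilde P(q)=q_1^JP(\lambda(q))$ and $\tilde Q(q)=q_1^JQ(\lambda(q))$. Choose $J$ so large that $\tilde P$, $\tilde Q$ and $\tilde Q\lambda$ are polynomials divisible by $q_1$. One $J$ serves for all values of a parameter.

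Let $\mathcal E$ be the Euler operator in $(t,q)$, which multiplies each monomial by its degree in these variables. Set

$$\alpha=1+4|t|^2+\tilde Q^2,\qquad \hat g=12|t|^2\Gamma(t)+\tilde Q\tilde P-2(\mathcal E\tilde Q)\,\tilde Q\lambda .$$

The polynomial $\hat g$ has no constant or linear terms in $(t,q)$. Dividing its homogeneous part of degree $j$ by $1-j$, for each $j$, gives a polynomial $g$ with $g-\mathcal Eg=\hat g$. Define

$$F(t,u,v)=\bigl(t,\ \alpha(t,q)\,u-g(t,q),\ q\bigr),\qquad\text{where } q=v+h(u). \tag{2.8}$$

Since $\alpha-1$, $g$ and $h$ vanish to second order at the origin, $F$ is a system. It is the composition of $(t,u,v)\mapsto(t,u,q)$ and $(t,u,q)\mapsto(t,\alpha u-g,q)$. Hence it has a regular inverse, and $\det F'=\alpha^{l+1}\ge1$.

Consider a Newton step $(t,u,v)\mapsto(t^+,u^+,v^+)$. The first and third components of the linearized equation say that the linearized increments of $t$ and $q$ are $-t$ and $-q$. Thus

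$$t^+=0,\qquad v^++h(u)+h'(u)(u^+-u)=0,$$

which gives (2.5). The second component then reads

$$\alpha u-g+\alpha(u^+-u)-(\mathcal E\alpha)u+\mathcal Eg=0,$$

that is,

$$\alpha u^+=(\mathcal E\alpha)u+\hat g. \tag{2.9}$$

For $u=0$ and $v=0$ we have $q=0$, and this is (2.7).

At $x_k$ with $k\ge1$ we have $t=0$, $q=R(u_k,u_{k-1})$, $q_1=\delta_k^2$ and $\mathcal E\alpha=2\tilde Q\,\mathcal E\tilde Q$. If $\delta_k\ne0$, then $\lambda(q)=u_k$. The terms containing $\mathcal E\tilde Q$ in (2.9) cancel, leaving $(1+\tilde Q^2)u_{k+1}=\tilde Q\tilde P$. This is (2.6). If $\delta_k=0$, the right side of (2.9) vanishes by divisibility by $q_1$, and (2.6) holds again. ∎

*Proof of Theorem 2.1.* Let $l=p+m$. For $\eta=(\xi,w)\in\mathbb R^l$ put $\hat T(\eta)=(\xi,T(w))$. By polynomial growth there is an integer $\kappa\ge6$ with

$$2+|\hat T(\eta)|\le(2+|\eta|)^\kappa\qquad\text{for all }\eta. \tag{2.10}$$

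Let

$$\varphi(\sigma)=-\frac{18\sigma}{9+\sigma^2}\cdot\frac{\sigma^{2\kappa}}{\sigma^{2\kappa}+2^\kappa}.$$

Then $|\varphi(\sigma)|\le\min(3,\sigma^{2\kappa})$ for all $\sigma$, and $|\varphi(\sigma)|\ge\frac{36}{13}\cdot\frac{64}{65}$ for $2\le|\sigma|\le3$.

Write the regular map

$$(e,\sigma,\eta)\mapsto\frac{\varphi(\sigma)}{1+A(e,\eta)/20}\,\bigl(1,\hat T(\eta)\bigr)$$

as $P_0/Q_0$ with $Q_0\ge20$. For $d$ greater than the degrees of $P_0$ and $Q_0$, the expressions

$$P=\sigma^dP_0(e,\sigma,\omega/\sigma),\qquad Q=\sigma^dQ_0(e,\sigma,\omega/\sigma)$$

are polynomials that vanish when $\sigma=0$. Let $F_e$ be given by Lemma 2.6 with these $P,Q$ and with $\Gamma(t)=(1,t,w_*)$.

Take any Newton sequence, and let $k\ge1$. If $\sigma_k=0$, then $u_{k+1}=0$. Otherwise put $\eta_k=\omega_k/\sigma_k$. Then (2.6) becomes

$$u_{k+1}=\sigma_{k+1}\bigl(1,\hat T(\eta_k)\bigr),\qquad\sigma_{k+1}=\frac{\chi_k\,\varphi(\sigma_k)}{1+A(e,\eta_k)/20}, \tag{2.11}$$

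where

$$\chi_k=\frac{\delta_k^{4J}Q(u_k)^2}{1+\delta_k^{4J}Q(u_k)^2}\in[0,1).$$

If $|\sigma_k|\ge1$ and $|\delta_k|\ge1$, then $\chi_k\ge400/401$.

*Convergence.* We claim that $x_k\to0$ if $\sigma_1=0$ or if $\eta_1\in\Omega_e\times\mathbb R^m$. By (2.5) it suffices to show that $u_k\to0$. This is clear if $\sigma_k=0$ for some $k\ge1$.

Otherwise $\eta_k=\hat T^{k-1}(\eta_1)$, and $A(e,\eta_k)$ is unbounded by Lemma 2.4. By (2.11), $|\sigma_j|\le1/2$ for some $j\ge1$. From (2.10) and (2.11),

$$|\sigma_{j+k}|\le2^{-(2\kappa)^k},\qquad|\eta_{j+k}|\le(2+|\eta_j|)^{\kappa^k}\qquad(k\ge0).$$

Hence $u_k=\sigma_k(1,\eta_k)\to0$. This proves the claim, and with it assertion 2.

*Failure.* Suppose that, for some $k\ge1$,

$$2<|\sigma_k|<3,\qquad|\delta_k|>1,\qquad\eta_k\in(\mathbb R^p\setminus\Omega_e)\times\mathcal O. \tag{2.12}$$

Then $A(e,\eta_k)\le1$ by Lemma 2.4, so

$$3>|\sigma_{k+1}|\ge\frac{400}{401}\cdot\frac{20}{21}\cdot\frac{36}{13}\cdot\frac{64}{65}>2 .$$

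The numbers $\sigma_k$ and $\sigma_{k+1}$ have opposite signs, and $T(\mathcal O)\subset\mathcal O$. Thus (2.12) holds for $k+1$, and hence for all later indices.

Finally let $x_0=(t,0,0)$ with $t\ne0$, the case $t=0$ being trivial. By (2.7),

$$\sigma_0=0,\qquad\sigma_1=\frac{12|t|^2}{1+4|t|^2},\qquad\eta_1=(t,w_*).$$

If $t\in\Omega_e$, the sequence converges by the claim. If $t\notin\Omega_e$, then $|t|\ge1$, so $12/5\le\sigma_1<3$ and (2.12) holds for $k=1$. This proves assertion 1.

If $t\notin\overline{\Omega_e}$, then (2.12) with $k=1$ persists under small changes of $x_0$, because $N_{F_e}$ is continuous and $\mathcal O$ is open. This proves assertion 3. ∎

The nonconstant Jacobian determinant in (2.8) cannot be avoided. To show this we reduce modulo a prime and lift a periodic point, an idea used by Amerik [1] to find points with infinite orbits.

**Proposition 2.7.** *Let $F$ be a system on $\mathbb R^n$ with $\det F'$ constant. Then $F$ is globally convergent if and only if the $n$-th iterate $N_F^n$ vanishes identically.*

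*Consequently, for an arbitrary system, (1.2) is defined and tends to $0$ from every point of $\mathbb C^n$ if and only if $\det F'\equiv1$ and $N_F^n\equiv0$. This condition is decidable.*

*Proof.* We use the following theorem of Borisov and Sapir [6]. Let $\Phi$ be a polynomial self-map of affine $n$-space over a prime field $\mathbb F_\ell$. Then the points $a\in\overline{\mathbb F}_\ell^{\,n}$ satisfying

$$\Phi(a)=(a_1^{\ell^j},\dots,a_n^{\ell^j})\quad\text{for some }j \tag{2.13}$$

are Zariski dense in the closure of the image of $\Phi^n$.

Sufficiency of $N_F^n\equiv0$ is clear. Suppose that $F$ is globally convergent and $N_F^n\not\equiv0$. The map $N_F$ is polynomial, with rational coefficients and no constant or linear terms. So $N(x)=c^{-1}N_F(cx)$ has integer coefficients for a suitable positive integer $c$. All real orbits of $N$ tend to $0$.

Choose a prime $\ell$ modulo which $N^n$ is nonzero, and let $\Phi$ be the reduction of $N$. By the quoted theorem, (2.13) has a solution $a\ne0$. Since $\Phi$ commutes with the Frobenius map, $\Phi^k(a)\ne0$ for every $k$.

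The coordinates of $a$ lie in a field $\mathbb F_\ell[X]/(X^f+\mu_0)$, where $\mu_0\in\mathbb Z[X]$ has degree less than $f$. For a large multiple $b$ of $\ell$, put

$$\mu(X)=\prod_{j=1}^f(X-jb)+\mu_0(X).$$

Then $\mu\equiv X^f+\mu_0\pmod\ell$. Also $\mu$ has $f$ distinct real roots, because $b^{-f}\mu(bX)\to\prod_j(X-j)$ as $b\to\infty$.

Lift $a$ to $Y_0\in\mathbb Z[X]^n$, and let $Y_k$ be the remainder of $N^k(Y_0)$ modulo $\mu$. Each $Y_k$ is a vector of integer polynomials of degree less than $f$. It is nonzero, since it reduces to $\Phi^k(a)$.

At each root $\theta$ of $\mu$, however, $Y_k(\theta)=N^k(Y_0(\theta))\to0$. By interpolation, all coefficients of $Y_k$ tend to $0$. This is a contradiction.

For the last assertion, note that a polynomial $\det F'$ without complex zeros is constant. ∎

**Remark 2.8.** For $n=1$, global convergence is decidable too. A real zero of $F'$ rules it out, so suppose there is none. The component of $0$ in $B(F)$ is an interval. The map $N_F$ sends it into itself and sends its finite endpoints to finite endpoints. Since $0$ is the only fixed point, either the interval is $\mathbb R$ or its endpoints form a $2$-cycle. Zeros of $F'$ and $2$-cycles can be detected by Tarski's decision procedure for the real field [16].

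In contrast, $N_{F_e}$ has no periodic point other than $0$. On such an orbit no $\sigma_k$ could vanish, and the coordinate $s$ of $\eta_k$ would increase strictly. We do not know the least dimension or degree in which global convergence becomes undecidable.

## 3. Applications

From the coefficients of a system $F$ one can compute a rational $L\ge1$ that bounds $\|F''\|$ on the unit ball. By [12], [17], the ball $U_0=U(0,2/(3L))$ lies in $B(F)$ and is invariant under $N_F$.

Let $B_k$ be the set of $x_0$ for which $k$ steps are defined and $x_k\in U_0$. These sets are open and semialgebraic, their descriptions are computable from $F$ and $k$, and

$$B_0\subset B_1\subset\cdots,\qquad B(F)=\bigcup_kB_k. \tag{3.1}$$

A property is $\Pi^0_2$ if it has the form "for all $j$ there is $k$ such that a decidable relation holds". It is $\Pi_2^0$-*complete* if, in addition, every such property reduces to it by a computable map. A standard complete property is that a Turing machine halts on every input [15].

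**Corollary 3.1.** *There are $n$ and $d$ such that global convergence is $\Pi^0_2$-complete for systems on $\mathbb R^n$ of degree at most $d$. The hardness holds already for systems that have a regular inverse and for which (1.2) either converges everywhere or fails on a nonempty open set. In particular, convergence from almost every point and convergence from a dense set of points are undecidable.*

*Proof.* By (3.1) and compactness, $r(F)=\infty$ exactly when for every $j$ there is $k$ with $\overline U(0,j)\subset B_k$. This inclusion is decidable [16], so the property is $\Pi^0_2$.

Take $p=1$. Given a Turing machine, compute $e$ such that $\Omega_e$ is the union of $(-1,1)$ and of those intervals $(-j,j)$ for which the machine halts on all inputs up to $j$. If the machine halts on every input, then $\Omega_e=\mathbb R$ and $F_e$ is globally convergent. Otherwise $\Omega_e$ is bounded, and Theorem 2.1(3) gives failure on a nonempty open set. The degree of $F_e$ is bounded independently of $e$. ∎

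**Corollary 3.2.** *A set $\Omega\subset\mathbb R^p$ equals $\{t:(t,0)\in B(F)\}$ for a system $F$ in some dimension if and only if $\Omega$ is effectively open and contains $0$.*

*Proof.* By [16] we can list the rational balls contained in the section of some $B_k$. By (3.1), their union is the section of $B(F)$.

Conversely, an effectively open set containing $0$ equals $c\,\Omega_e$ for some $e$ and some rational $c>0$. Apply Theorem 2.1(1) and take $F(x)=cF_e(x/c)$. ∎

We now return to the enlargement of convergence balls.

**Corollary 3.3.** *Fix a rational $\theta\in(0,1)$. There are a dimension $n'$ and an algorithm that converts each Turing machine into a system $G$ on $\mathbb R^{n'}$, of degree depending on the machine, such that*

$$\|G''\|\le L=2/3\quad\text{on }\overline U(0,1), \tag{3.2}$$

*and hence $r(G)\ge2/(3L)=1$. If the machine halts on the empty input, then $r(G)=\infty$. Otherwise $B(G)$ occupies at most a fraction $\theta$ of the volume of $U(0,1+\theta)$.*

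*Consequently, any algorithm that returns a rational lower bound for $r(G)$ for every system $G$ returns at most $1+\theta$ on some globally convergent system satisfying (3.2).*

*Proof.* Take $p=1$. Compute $e$ such that $\Omega_e=\mathbb R$ if the machine halts and $\Omega_e=(-1,1)$ otherwise. Write $F=F_e$.

Fix a rational ball $\mathcal O'\subset\mathcal O$ about $w_*$. Let $\mathcal G$ be the set of starting points for $F$ with

$$2<\sigma_1<3,\qquad|\delta_1|>1,\qquad\eta_1\in\{|\xi|>1\}\times\mathcal O'.$$

This is an open semialgebraic set with a computable description, and it contains $\bar x=(2,0,0)$. If the machine does not halt, then $\mathcal G\cap B(F)=\emptyset$ by (2.12).

Consider the ball $U(0,1+\theta)$ in $\mathbb R^j\times\mathbb R^n$. The points $(\tau,x)$ with $|\tau|<1+\theta/2$ fill a fraction of its volume that is

$$O\!\left(j^{n/2}\Bigl(\frac{1+\theta/2}{1+\theta}\Bigr)^{j}\right).$$

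Fix $j$ for which this fraction is at most $\theta$, and let $n'=j+n$.

For a positive integer $\Lambda$ and a rational polynomial $\psi$ with $\psi(0)=0$, define the system

$$G(\tau,x)=\bigl(\tau,\ \Lambda F(x/\Lambda)-\Lambda\psi(|\tau|^2)\,\bar x\bigr).$$

Its first Newton step gives $\tau_1=0$ and

$$x_1/\Lambda=N_F(x/\Lambda)+\bigl(\psi(|\tau|^2)-2|\tau|^2\psi'(|\tau|^2)\bigr)F'(x/\Lambda)^{-1}\bar x .$$

From then on, $x_k/\Lambda$ is a Newton sequence for $F$. So $G$ is globally convergent if the machine halts. It remains to arrange (3.2) and

$$x_1/\Lambda\in\mathcal G\quad\text{whenever }|(\tau,x)|\le1+\theta\text{ and }|\tau|\ge1+\theta/2. \tag{3.3}$$

First replace $\psi$ by a smooth function that equals $0$ on $[0,1]$ and $1$ on $[(1+\theta/2)^2,4]$. As $\Lambda\to\infty$, we have $G''\to0$ uniformly on the closed unit ball, and $x_1/\Lambda\to\bar x$ uniformly on the compact set in (3.3).

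Fix a large $\Lambda$. Both conditions then persist for a rational polynomial $\psi$ with $\psi(0)=0$ that is close enough to this function in $C^2[0,4]$. So a suitable pair $(\Lambda,\psi)$ exists. Conditions (3.2) and (3.3) are decidable [16], so an exhaustive search finds one.

For the last assertion, a lower bound exceeding $1+\theta$ proves that the machine halts. If such a bound were returned for every halting machine, the halting problem would be decidable. ∎

**Remark 3.4.** Neither a $\Pi^0_2$-complete set nor its complement is c.e. Thus every sufficient condition for global convergence that rests on finite, mechanically checkable certificates misses some globally convergent system. This applies to any such condition built from majorants or Lyapunov functions. Every such sufficient condition for failure is incomplete too.

**Example 3.5.** Let $F_e$ be as in the proof of Corollary 3.3, and start at $x_0=(2,0,0)$. By Theorem 2.1(1), some iterate enters $U(0,1)$ exactly when the machine halts. Hence, among globally convergent systems of this fixed dimension and bounded degree, the number of steps needed to halve the initial error is not bounded by any computable function of the coefficients.

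**Example 3.6.** Take $p=1$. Let $\Omega_e$ be the union of $(-1,1)$ and of all intervals $(-j,j)$ such that $j$ and $j+2$ are prime. Newton's method for $F_e$ converges from every starting point if and only if there are infinitely many twin primes. Similarly, the Riemann hypothesis is equivalent to the nonhalting of a particular machine [7]. Corollary 3.3 converts that machine into a system $G$ for which the hypothesis is equivalent to $r(G)<\infty$.
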